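# Online Selection with Convex Delay Costs in Queueing Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online selection when accepted items are served and then leave. Jobs arrive adversarially at a network, each with a value, its own convex delay cost, and a choice of routes with at most $L$ links. A job is accepted or rejected on arrival, every accepted job must be completed, and the goal is to maximize total value minus total delay cost. We assume that delay costs grow at most polynomially, with degree $p$, and that each job can afford to wait a sufficiently large multiple of $p\log(2L)$ times its delay in an empty network.

For every fixed $p$, we prove that the optimal competitive ratio is $\Theta(\log L)$ in bandwidth-sharing, store-and-forward and fork–join networks. The upper bounds are attained by threshold policies without extra capacity. They do not depend on the range of the values, the range of the delay sensitivities, the horizon or the size of the network. For fork–join networks, the ratio is $\Theta(p+\log L)$. For parallel servers with costs $w_jx^p$, it tends to $(p+1)^{1+1/p}$ as jobs become small relative to their patience. This is the known optimum without departures.

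## 1. INTRODUCTION

In online selection with convex costs (OSCC), items are accepted or rejected one at a time, and the payoff is the accepted value minus a convex function of the number accepted. Tan, Yu and Boutaba [1, 2] showed that a threshold policy is optimal among deterministic algorithms when the values lie in a known range. In cloud computing and admission control, the convex cost often stands for congestion. Real congestion drains over time, involves several resources at once, and hurts some jobs more than others. We ask what a threshold policy can guarantee when all three effects are present.

The setting is as follows. A network has a set $E$ of unit-speed links. Jobs $j=1,2,\dots$ arrive one at a time, at times $r_1\le r_2\le\cdots$. Job $j$ reveals a value $v_j>0$, a delay cost $c_j$, and a finite set of *routes*. A route is a nonzero load vector $a\in\mathbb R_+^E$ with at most $L$ positive entries. The algorithm must immediately reject the job or accept it on one route $a_j$. An accepted job that completes at time $r_j+F_j$ contributes $v_j-c_j(F_j)$ to the *social surplus*, even if this is negative. We consider three service models.

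- *Fork–join.* Link $e$ performs $a_{je}$ units of work on job $j$, preemptively and independently of other links. The job completes when all its links are done.
- *Bandwidth sharing.* Job $j$ uses its links simultaneously, at a rate $z_j(t)$ subject to $\sum_j a_{je}z_j(t)\le1$ for every $e$. It completes when $\int z_j=1$.
- *Store-and-forward.* Time is slotted and jobs are packets. A route is a path, with $a_e=1$ on its links. Each link forwards one packet per slot, and buffers are unlimited.

This problem connects several lines of work.

- *Convex production costs* [1–6]. If unit jobs with a common cost $c$ all arrive at one link at time zero, we obtain OSCC with marginal costs $c(1),c(2),\dots$. For infinitesimal demands and total cost proportional to $x^{p+1}$, Huang and Kim [4] proved that the optimal ratio is $(p+1)^{1+1/p}$.
- *Naor's queue* [7]. Fiat, Mansour and Nadav [8] studied this model under adversarial arrivals. Feldman and Naor [9] obtained the tight randomized ratio $4$ for linear cost and values bounded away from the no-wait cost. These closest predecessors treat one link, unit jobs and a common delay cost. We know of no earlier guarantee for this objective in general networks.
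- *Online routing* [10, 11]. Exponential link prices give logarithmic ratios under hard capacities, but these ratios grow with the range of the values. We borrow the multiplicative price update and the nested-interval lower bound. As in the buyback problem [12], our reservations can be broken. Here, however, the displaced job cannot be discarded.
- *Flow-time scheduling* [13–15]. The flow-time guarantees of [13, 14] give the algorithm faster machines, while [15] minimizes flow time plus rejection penalties. Our quotes and backlog estimates follow the dual fitting of Anand, Garg and Kumar [13].

**(Competitive Ratio)** Let $\mathsf{OPT}(\mathcal I)$ be the best offline surplus on instance $\mathcal I$. An algorithm is $\alpha$-competitive if $\mathbb E[\mathsf{ALG}(\mathcal I)]\ge \mathsf{OPT}(\mathcal I)/\alpha$ for every finite instance fixed in advance. No additive loss is allowed.

**(Assumptions)** Each $c_j$ is convex and strictly increasing, with $c_j(0)=0$. The *patience* $T_j$ of job $j$ is defined by $c_j(T_j)=v_j$. Let $d(a)$ be the delay of route $a$ in an empty network. This is $\max_e a_e$ in the first two models and the number of hops in the third.

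**Assumption 1** (Bounded Growth). *For some $p\ge1$, every job satisfies $c_j(x)\le v_j(x/T_j)^p$ for all $x\ge T_j$.*

This covers polynomials of degree at most $p$ with nonnegative coefficients, which may differ from job to job. The algorithm knows $p$ and $L$.

**Assumption 2** (Patience). *Every route $a$ of every job $j$ satisfies $d(a)\le\delta T_j$.*

Each theorem specifies $\delta$. Some such condition is necessary. If unit jobs with $c(x)=x$ and values in $(1,2)$ arrive together, only one is worth accepting, and we face time series search with an unbounded price range.

**(Notations)** We write $e\in a$ if $a_e>0$, and $\lg$ for $\log_2$. A *dyadic interval* has the form $[i2^h,(i+1)2^h)$ with $i,h\in\mathbb Z$. Two dyadic intervals are nested or disjoint.

## 2. MAIN RESULTS

### 2.1 Threshold Policies: $\mathsf{QP}_\gamma$ and $\mathsf{NP}$

Both policies attach an *insertion queue* to every link. This is a server of speed $s$ whose jobs have costs $g_j(x)=h_jx^q$, for a common exponent $q\ge1$. It maintains a plan for its pending work, in which job $k$ completes at time $C_k$.

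A new job $j$ with load $a_e$ needs time $b=a_e/s$. *Inserting* it at time $t\ge r_j$ means serving it during $[t,t+b)$ and postponing all later work by $b$. The queue's *quote* is the least resulting increase in planned cost:

$$\min_{t\ge r_j}\Big\{g_j(t+b-r_j)+\sum_{k:\,C_k>t}\big[g_k(C_k+b-r_k)-g_k(C_k-r_k)\big]\Big\}.\tag{1}$$

The minimum is attained at $r_j$ or at a planned completion time, and accepted jobs are inserted at a minimizer. Let $\pi_j(a)$ be the sum of the quotes on the links of route $a$.

> **Algorithm 1: Quote Policy ($\mathsf{QP}_\gamma$)**
>
> Use speed $s=1$ and let each link follow its plan. When job $j$ arrives:
> 1. Choose a route $a$ that minimizes $\pi_j(a)$.
> 2. If $v_j\ge\gamma\pi_j(a)$, accept the job and insert it at every $e\in a$. Otherwise reject it.

Independent plans cannot be followed when a job needs its links simultaneously or in sequence. Our second policy therefore reserves a common time window on the whole route. It runs slow, simulated insertion queues as insurance against broken reservations. Set

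$$R=18L^2,\qquad s=\frac1{24\lg(4L)},\qquad q=2p,\qquad g_j(x)=\frac{v_j}{6L}\Big(\frac{x}{T_j}\Big)^{q},$$

and let $\kappa$ be the least power of two that is at least $40p\lg R$.

Let $\ell_j$ be the power of two with $T_j/24<\ell_j\le T_j/12$. The *window* of job $j$ is the dyadic interval $I_j=[u_j,u_j+\ell_j)$ with $r_j+\ell_j<u_j\le r_j+2\ell_j$.

> **Algorithm 2: Network Policy ($\mathsf{NP}$)**
>
> Initialize prices $y_e(t)=0$ for all links and times. When job $j$ arrives:
> 1. Let $\tau_{je}$ be the current value of $y_e$ on $I_j$.
> 2. Look for a route $a$ with $\sum_e a_e\tau_{je}\le v_j$ and $\pi_j(a)\le v_j$. If there is none, reject the job.
> 3. Otherwise accept it on such a route. For each $e\in a$, insert it in the simulated queue and set
> $$y_e(t)\leftarrow y_e(t)\Big(1+\frac{\kappa a_e}{\ell_j}\Big)+\frac{\kappa v_j}{L\ell_j}\qquad (t\in I_j).\tag{2}$$
>
> Serve the accepted jobs as in Section 3.4.

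Step 1 is well defined because $y_e$ is constant on $I_j$ when $j$ arrives. Indeed, an earlier job $k$ with $I_k\subsetneq I_j$ would satisfy $u_k\le r_k+2\ell_k\le r_j+\ell_j<u_j$, a contradiction.

### 2.2 Optimality of the Policies

The first three theorems assume Assumptions 1 and 2.

**Theorem 1.** *If $\delta\le1/(24\kappa)$, then $\mathsf{NP}$ is $240\kappa=O(p\log(2L))$-competitive in every bandwidth-sharing network and every store-and-forward network. Its only random choices are in the store-and-forward scheduler.*

**Theorem 2.** *Let $q=p+\lg(12L)$ and $g_j(x)=v_j(4x/T_j)^q$. If $\delta\le1/(8q)$, then $\mathsf{QP}_2$ is $200q$-competitive in every fork–join network.*

**Theorem 3.** *Consider parallel preemptive servers (fork–join service with $L=1$) and costs $c_j(x)=w_jx^p$ with arbitrary $w_j>0$. Put $\epsilon=\sqrt\delta$ and $\zeta=(p+1)\epsilon^p(1+\epsilon)^p$. If $\zeta<1$, then $\mathsf{QP}_{p+1}$ with $g_j=c_j$ has competitive ratio at most*

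$$(1+\epsilon)^p\Big(\frac{p+1}{1-\zeta}\Big)^{1+1/p}.$$

**Theorem 4.** *In each service model and for every $\delta>0$, no randomized algorithm has a competitive ratio below*

- *(a) $(p+1)^{1+1/p}$, even on one link;*
- *(b) $\frac14\lg L$, even on a line with equal values.*

*Both bounds hold with one route per job and a common delay cost proportional to $x^p$.*

Thus, for $\delta$ as above, the optimal ratio is $\Theta(\log L)$ in all three models when $p$ is fixed and $L\ge2$. Theorem 2 is tight in both parameters, and Theorem 3 gives the exact limit as $\delta\to0$.

**(Example: Linear Cost)** Let $c_j(x)=w_jx$ on one server, and let $\tilde a_k$ be the remaining work of pending job $k$. The plan stays sorted by $w_k/\tilde a_k$, and $\mathsf{QP}_2$ accepts job $j$ exactly when

$$v_j\ge2\Big(w_ja_j+\sum_k\min\{w_j\tilde a_k,\;w_ka_j\}\Big).$$

Its ratio tends to $4$ as $\delta\to0$, however much the sizes and delay sensitivities vary.

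## 3. PERFORMANCE ANALYSIS

For the upper bounds, fix an offline solution with job set $S^*$, routes $a_j^*$ and delays $F_j^*$, and write $\mathsf{OPT}$ for its surplus. We use only that it is a feasible fork–join schedule, which is true in all three models. Discarding unprofitable jobs, we may assume $F_j^*\le T_j$.

Let $V$ be the total value accepted online, and let $\Phi$ be the total final cost of the insertion queues. By Eq. (1), $\Phi$ is the sum of the accepted quotes.

### 3.1 Bounding the Quotes

The first lemma is an interval covering argument in the style of the rising sun lemma. It lets us dispense with extra speed.

**Lemma 1.** *Let $y\ge0$ be a right-continuous step function with finitely many steps and bounded support. Let $\mu\ge0$ and $\lambda\ge1$. For finitely many jobs $j$, suppose that $y\ge\tau_j\ge0$ on $[u_j,u_j+\ell_j)$. Suppose also that one unit-speed link can give every job $j$ a total of $a_j$ units of work within $[u_j-\mu\ell_j,\,u_j+\lambda\ell_j]$. Then*

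$$\sum_j a_j\tau_j\le(\mu+\lambda)\int y .$$

*Proof.* Fix $\tau>0$. If $\tau_j>\tau$, then $[u_j,u_j+\ell_j)$ lies in a maximal interval $[u,u+\ell)$ of $\{y>\tau\}$. We have $u_j-\mu\ell_j\ge u-\mu\ell$ and

$$u_j+\lambda\ell_j\le u+\lambda(u_j-u+\ell_j)\le u+\lambda\ell .$$

So job $j$ is served within $[u-\mu\ell,u+\lambda\ell]$. Summing over the maximal intervals gives

$$\sum_{j:\,\tau_j>\tau}a_j\le(\mu+\lambda)\,|\{y>\tau\}|.$$

Integrate over $\tau$. ∎

**Lemma 2.** *Let the queues have speed $s$ and exponent $q$. Let $S\subseteq S^*$, $\lambda\ge1$ and $\epsilon>0$. For $j\in S$, let $x_j\ge F_j^*/\lambda$ and $x_j\ge\max_e a^*_{je}/(s\epsilon)$. Then, whichever jobs were accepted online,*

$$\sum_{j\in S}\pi_j(a_j^*)\le L\sum_{j\in S}g_j\big((1+\epsilon)x_j\big)+(1+\epsilon)^{q-1}\frac{\lambda q}{s}\,\Phi .$$

*Proof.* Fix a link $e$ and a job $j\in S$ with $e\in a_j^*$. Put $b=a^*_{je}/s\le\epsilon x_j$. Using the plan at $e$ just before $j$ arrives, define

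$$\tau_j=\sum_{k:\,C_k>r_j+x_j}g_k'(C_k-r_k).$$

Every $k$ in this sum has $r_k\le r_j$, so $b\le\epsilon(C_k-r_k)$. Taking $t=r_j+x_j$ in Eq. (1) and applying the mean value theorem bounds the quote at $e$ by

$$g_j\big((1+\epsilon)x_j\big)+(1+\epsilon)^{q-1}a^*_{je}\tau_j/s .$$

Let $G_{ke}$ be the final delay of job $k$ in this queue, and define

$$y(t)=\sum_k g_k'(G_{ke})\,\mathbf 1[r_k\le t<r_k+G_{ke}].$$

Planned completion times never decrease, so $y\ge\tau_j$ on $[r_j,r_j+x_j)$. Moreover, $\int y=q\sum_k g_k(G_{ke})$. The offline solution serves $j$ within $[r_j,r_j+\lambda x_j]$, so Lemma 1 gives

$$\sum_{j\in S:\,e\in a_j^*}a^*_{je}\tau_j\le\lambda q\sum_k g_k(G_{ke}).$$

Summing over the links proves the claim. ∎

### 3.2 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Convexity gives $c_j(x)\le v_j/4$ for $x\le T_j/4$. For larger $x$, monotonicity and Assumption 1 give $c_j(x)\le g_j(x)$. A job's delay equals its delay in one of its queues, so the total cost is at most $V/4+\Phi$. Since $\Phi\le V/2$, we get $\mathsf{ALG}\ge V/4$.

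Let $S$ be the set of jobs in $S^*$ rejected online, and let $W$ be their total value. Each has $\pi_j(a_j^*)>v_j/2$. Apply Lemma 2 with $\lambda=8$, $\epsilon=1/q$ and $x_j=T_j/8$. Since $(1+1/q)^q<3$ and $3L2^{-q}\le1/4$,

$$W/2\le W/4+24q\Phi .$$

Hence $W\le48qV$, and $\mathsf{OPT}\le V+W\le200q\cdot\mathsf{ALG}$. ∎

*Proof of Theorem 3.* Put $\gamma=p+1$ and $U=\sum_j\big(v_j-\gamma\min_a\pi_j(a)\big)^+$. The true delay cost is $\Phi$, so $\mathsf{ALG}=U+p\Phi$.

Let $V^*$ and $C^*$ be the offline value and cost. Then $V^*\le U+\gamma\sum_{j\in S^*}\pi_j(a_j^*)$. Apply Lemma 2 with

$$\lambda=(1+\epsilon)\Big(\frac{\gamma}{1-\zeta}\Big)^{1/p},\qquad x_j=\max\{F_j^*/\lambda,\ \epsilon T_j\}.$$

This choice is admissible because all loads of job $j$ are at most $\epsilon^2T_j$. It also satisfies

$$\gamma\, c_j\big((1+\epsilon)x_j\big)\le(1-\zeta)c_j(F_j^*)+\zeta v_j .$$

Consequently,

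$$(1-\zeta)(V^*-C^*)\le U+\gamma(1+\epsilon)^{p-1}\lambda\cdot p\Phi .$$

The coefficient of $p\Phi$ is at least one. Dividing it by $1-\zeta$ gives the stated ratio. ∎

### 3.3 Proof of Theorem 1

We first show that $V$ is large. We then show that delay consumes at most three quarters of it.

**(Accepted Value)** Let $Y=\sum_e\int y_e$ for the final prices. Accepting job $j$ increases this quantity by at most $\kappa\sum_e a_{je}\tau_{je}+\kappa v_j\le2\kappa v_j$. Thus

$$Y\le2\kappa V,\qquad \Phi\le V.\tag{3}$$

A rejected job in $S^*$ fails at least one test of Step 2 on its offline route. Let $W_1$ and $W_2$ be the total values of those that fail the first and second tests.

For the first test, note that $[r_j,r_j+T_j]\subseteq[u_j-2\ell_j,u_j+23\ell_j]$. Prices only increase, so the final $y_e$ is at least $\tau_{je}$ on $I_j$. Lemma 1, applied to each link, gives

$$W_1\le\sum_e\sum_{j\in S^*}a^*_{je}\tau_{je}\le25Y\le50\kappa V .$$

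For the second test, apply Lemma 2 with $\lambda=1$, $\epsilon=1/q$ and $x_j=T_j$. This is admissible because $q/s=48p\lg(4L)\le24\kappa$. Since $g_j((1+1/q)T_j)<v_j/(2L)$, we obtain $W_2\le W_2/2+3(q/s)\Phi$. Hence $W_2\le288p\lg(4L)\,V\le8\kappa V$.

The losses from the two tests add, and therefore

$$\mathsf{OPT}\le V+W_1+W_2\le60\kappa V.\tag{4}$$

**(Delay Cost)** From here through Section 3.4, job indices refer to accepted jobs. The pressure that later jobs put on the reservation of $j$ is measured by

$$\Pi_{je}(t)=\prod_{k>j:\ t\in I_k}\Big(1+\frac{\kappa a_{ke}}{\ell_k}\Big),\qquad m_j=\sum_{e\in a_j}\frac1{\ell_j}\int_{I_j}\Pi_{je}(t)\,dt .$$

Unrolling Eq. (2) gives $Y=(\kappa/L)\sum_j v_jm_j$. By Eq. (3),

$$\sum_j v_jm_j\le2LV.\tag{5}$$

Let $G_j$ be the largest delay of job $j$ in its simulated queues. Call $j$ *late* if it is unfinished at the end of $I_j$. The next lemma is proved in Section 3.4.

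**Lemma 3.** *In both models, the jobs accepted by $\mathsf{NP}$ can be scheduled online so that*

- *(i) job $j$ is late with probability at most $2^{1-\kappa/8}m_j$;*
- *(ii) $F_j\le R\max\{G_j,T_j\}$ always holds.*

A job that is not late has $F_j\le3\ell_j\le T_j/4$. By convexity, these jobs cost at most $V/4$ in total.

For a late job, put $z_j=(G_j/T_j)^p$ and $A=24LR^p$. Assumption 1 and part (ii) give

$$c_j(F_j)\le v_jR^p\max\{1,z_j\}\le v_jR^p\Big(A+\frac{z_j^2}{A}\Big)=24LR^{2p}v_j+\frac{g_j(G_j)}4 .$$

The last terms sum to at most $\Phi/4\le V/4$.

By part (i) and Eq. (5), the expected total value of late jobs is at most $4L2^{-\kappa/8}V\le4LR^{-5p}V$. The first terms therefore contribute at most $96L^2R^{-3p}V\le V/4$ in expectation.

Hence $\mathbb E[\mathsf{ALG}]\ge V/4$. Together with Eq. (4), this proves Theorem 1. ∎

### 3.4 Proof of Lemma 3

We split each link into two lanes of half capacity. The first lane serves reservations and provides (i). The second schedules every accepted job again and provides (ii). Capacity assigned to a job that no longer needs it stays idle.

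Assumption 2 implies

$$d(a_j)\le\ell_j/\kappa,\qquad\text{and hence}\qquad\kappa a_{je}/\ell_j\le1.\tag{6}$$

Let $\ell'_j$ be the least power of two that is at least $\max\{G_j,LT_j\}$. It is known by time $r_j+\ell'_j$. Call $[r_j,r_j+\ell'_j]$ the *span* of $j$. The simulated queues serve each job within its span, so:

> $(*)$ The jobs whose spans lie in an interval $K$ put a total load of at most $s|K|$ on each link.

We also use $1+x\ge2^x$ for $0\le x\le1$.

**(Bandwidth Sharing, First Lane)** Link $e\in a_j$ *blocks* job $j$ at time $t\in I_j$ if

$$\sum_{k\ge j:\ t\in I_k}a_{ke}/\ell_k>1/4 .$$

All jobs in this sum have arrived by time $t$. Job $j$ runs at rate $2/\ell_j$ whenever $t\in I_j$ and no link blocks it. On each link, the earliest running job is unblocked, so the lane uses capacity at most $1/2$.

Suppose that $e$ blocks $j$ at time $t$. Since $a_{je}/\ell_j\le1/8$, the terms with $k>j$ sum to more than $1/8$. By Eq. (6), $\Pi_{je}(t)\ge2^{\kappa/8}$. Thus $j$ is blocked for at most a fraction $2^{-\kappa/8}m_j$ of its window. It can be late only if this fraction exceeds $1/2$, which proves (i).

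**(Bandwidth Sharing, Second Lane)** Let $I'_j$ be the first dyadic interval of length $\ell'_j$ that starts at or after $r_j+\ell'_j$. Link $e\in a_j$ now blocks $j$ at $t\in I'_j$ if

$$\sum_{k:\ t\in I'_k\subseteq I'_j}a_{ke}/\ell'_k>1/4 .$$

Job $j$ runs at rate $2/\ell'_j$ at the unblocked times of $I'_j$. On each link, a running job with the longest window is unblocked, so this lane also uses capacity at most $1/2$.

We bound the blocked time by a John–Nirenberg type argument. Fix $e$. For a dyadic interval $J$, the jobs with $I'_k\subseteq J$ have their spans in a common interval of length $3|J|$. By $(*)$, their total load on $e$ is at most $3s|J|$. Define

$$\sigma_k=\frac{a_{ke}}{6s\ell'_k}\le1,\qquad P_J(t)=\prod_{k:\ t\in I'_k\subseteq J}(1+\sigma_k).$$

Let $B<\infty$ be the supremum, over dyadic $J$, of the average of $P_J$ on $J$. Ordering the factors by nonincreasing window length and telescoping gives

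$$P_J(t)\le1+\sum_{k:\ t\in I'_k\subseteq J}\sigma_kP_{I'_k}(t).$$

Averaging over $J$ yields $B\le1+B/2$, so $B\le2$.

If $e$ blocks $j$ at time $t$, then $P_{I'_j}(t)\ge2^{1/(24s)}=4L$. By Markov's inequality, each link blocks $j$ for at most a fraction $1/(2L)$ of $I'_j$. Job $j$ is therefore unblocked for at least half of $I'_j$ and completes there. Hence $F_j\le3\ell'_j\le6L\max\{G_j,T_j\}$, which proves (ii).

**(Store-and-Forward, First Lane)** This lane uses the even slots and random initial delays, as in [16]. Divide time into dyadic *frames* of length $\kappa/2$.

Each packet $j$ independently picks a uniform starting frame in the first half of $I_j$. Its successive hops are assigned to successive frames, which all lie in $I_j$ by Eq. (6). In each frame, a link considers the assigned packets that are present and forwards up to $\kappa/4$ of them, giving priority to larger indices. Any other packet stops and waits for the second lane.

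Packet $k$ is assigned to a given link of its route in a given frame of $I_k$ with probability at most $\kappa/\ell_k$. Let $X$ count the packets $k>j$ assigned to link $e$ in the frame containing $t$. Admission does not depend on the random choices, so $X$ is a sum of independent indicators and is independent of $j$'s choice. Hence

$$\Pr[X\ge\kappa/4]\le2^{-\kappa/4}\,\mathbb E[2^X]\le2^{-\kappa/4}\,\Pi_{je}(t).$$

Packet $j$ can stop there only if it is assigned there and $X\ge\kappa/4$. Summing over its links and frames shows that it is late with probability at most $2^{1-\kappa/4}m_j$. This proves (i).

**(Store-and-Forward, Second Lane)** This lane uses the odd slots. Let $M$ be the power of two with $2L\le M<4L$.

A *batch* consists of the packets with a common value $\ell'_j=\ell'$ whose spans end in the same dyadic interval $H$ of length $M\ell'$. The batch is known by the end of $H$. We route it during the next dyadic interval $H^+$ of that length, divided into $M$ frames of length $\ell'$. Each packet starts in one of the first $M/2$ frames and makes one hop per frame.

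By $(*)$, at most $s(M+1)\ell'$ packets of the batch use any one link. If each packet is spread equally over its possible starts, every link–frame pair has fractional load at most $2s(M+1)\ell'/M\le3s\ell'$.

We round this assignment using the following theorem of Karp et al. [17].

> Suppose that in every column of a real matrix $D$, the positive entries sum to at most $\Delta>0$ and the negative entries sum to at least $-\Delta$. Then every real vector $x$ has a coordinatewise rounding $\hat x$, with each entry rounded up or down, such that every entry of $D(\hat x-x)$ is less than $\Delta$.

Take one column for each packet and start. It has entry $1$ in the row of each link–frame pair it uses, and entry $-L$ in a row for the packet. With $\Delta=L$, the packet rows ensure that each packet receives at least one start, and we keep one. Each link–frame pair then carries at most $3s\ell'+L\le4s\ell'$ packets, since $s\ell'\ge24s\kappa L\ge L$.

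It remains to check that the batches can share a link. Fix a dyadic interval $J$, and count the hops on this link whose frames lie in $J$.

- There are $\lg M$ frame lengths with $\ell'\le|J|<M\ell'$. Each contributes at most $4s|J|$ hops.
- A contributing batch with $M\ell'\le|J|$ has $H^+\subseteq J$. All such packets have their spans in a common interval of length $3|J|$. By $(*)$, they contribute at most $3s|J|$ hops in total.

The sum is at most $(4\lg M+3)s|J|<|J|/2$. Since frames are nested or disjoint, Hall's condition holds for matching hops to odd slots within their frames. Earliest-deadline-first finds a feasible schedule for unit tasks whenever one exists, and it runs online.

The interval $H^+$ starts after $I_j$ ends. A packet that stopped in the first lane can therefore join this schedule at its current link. Finally,

$$F_j\le(1+2M)\ell'_j\le18L^2\max\{G_j,T_j\},$$

which proves (ii). ∎

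### 3.5 Proof of Theorem 4

Let $N$ be a large integer. All jobs arrive at time zero, have unit load on their links, and have cost $c(x)=(x/N)^p/N$. Their values have the form $\nu/N$ with $\nu\ge1$. Their patience is at least $N$, so Assumption 2 holds for large $N$. Put

$$p'=1+1/p,\qquad f(x)=\frac{x^{p+1}}{p+1},\qquad f^*(\nu)=\max_{x\ge0}\{\nu x-f(x)\}=\frac{\nu^{p'}}{p'} .$$

If $xN$ accepted jobs share a link, the $i$-th to finish has delay at least $i$. Their total cost is thus at least $f(x)$. Conversely, in every model, jobs on a common route can be served so that the $i$-th finishes by time $i+L$. Sufficiently many jobs of value $\nu/N$ on one route therefore yield offline surplus $f^*(\nu)-o(1)$ as $N\to\infty$.

In each part, it suffices to compare the expected online and offline surpluses on a random instance.

**(a)** We use the increasing-value instances of [4]. Fix $b>1$ and an integer $n$, and let $\nu_i=b^i$. Stages $0,\dots,K$ are presented on one link, where $K\le n$ and $\Pr[K\ge i]=b^{-ip'}$ for $i\le n$. Stage $i$ consists of $\lceil N\nu_n^{1/p}\rceil$ jobs of value $\nu_i/N$. Define

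$$\theta=\frac{1-b^{1-p'}}{1-b^{-p'}},\qquad Z=\begin{cases}\theta\nu_K&\text{if }K<n,\\ \nu_n&\text{if }K=n.\end{cases}$$

Backward induction gives $\mathbb E[Z\mid K\ge i]=\nu_i$. Given $K\ge i$, the decisions in stage $i$ are independent of $K$. So if the algorithm accepts $xN$ jobs in all, its expected accepted value is $\mathbb E[Zx]$. It follows that

$$\mathbb E[\mathsf{ALG}]\le\mathbb E[f^*(Z)]=\frac{n(1-b^{-p'})\theta^{p'}+1}{p'},$$

whereas

$$\mathbb E[\mathsf{OPT}]\ge\frac{n(1-b^{-p'})+1}{p'}-o(1).$$

Let $N\to\infty$, then $n\to\infty$, and finally $b\downarrow1$. Since $\theta\to1/(p+1)$, the ratio of these bounds tends to $(p+1)^{p'}$.

**(b)** Let $n=\lfloor\lg L\rfloor+1$, and let $J_0$ be a line of $2^n$ links. In stage $i=1,\dots,n$, present $N$ jobs of value $1/N$ on each half of $J_{i-1}$. Then choose $J_i$ uniformly from the two halves. Every route has at most $L$ links.

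The $n$ unchosen halves are pairwise disjoint, so $\mathsf{OPT}\ge n/p'-o(1)$.

Suppose the algorithm accepts $xN$ jobs in total on the chosen halves. All of them use the single link of $J_n$. Each half is chosen after its stage ends, so the expected accepted value is $2\,\mathbb E[x]$. Therefore

$$\mathbb E[\mathsf{ALG}]\le\mathbb E[2x-f(x)]\le2^{p'}/p'\le4/p'.$$

The competitive ratio is at least $n/4\ge\frac14\lg L$. ∎

## 4. CONCLUSIONS AND FUTURE WORK

For polynomially growing delay costs and sufficiently patient jobs, threshold policies remain optimal up to a constant for each fixed degree, even when jobs depart, cross a network and differ in their sensitivity to delay. No bound on the values is needed. The hard instances are single bursts with a common delay cost, so departures and heterogeneity do not change the order of the worst-case ratio.

Several questions remain. For bandwidth-sharing and store-and-forward networks with growing $p$, there is a gap between $\Omega(p+\log L)$ and $O(p\log L)$. The constants in Theorem 1 are large and have not been optimized. We also do not know how far Assumption 2 can be weakened, or whether the store-and-forward scheduler can be made deterministic.
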